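# A distribution-free p-value for bounded random variables that remains valid after screening

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Pelekis–Ramon–Wang p-value of Alvarez [1] can be used when a hypothesis is tested only because its empirical risk passed a screen. The usual correction, which divides the p-value by the screening threshold, turns out to be invalid. We build a valid replacement from a sharp conditional form of Hoeffding's inequality. If $S$ is a sum of $n$ independent $[0,1]$-valued variables with means at most $p$, and $B$ is binomial with parameters $(n,p)$, then
$$\mathbb P(S\ge b\mid S>a)\le \mathbb P(B\ge b\mid B>a)$$
for all integers $np+1\le a<b\le n$. The inequality extends to real thresholds. It fails if the conditioning is not strict, and it fails for adapted sums. It gives finite-sample, distribution-free inference for the survivors of a screen and for the winner among independently evaluated predictors.

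## 1 Introduction

Valid p-values for the mean of a bounded loss are the input to distribution-free calibration methods [2, 3]. Alvarez [1] derived one from an inequality of Pelekis, Ramon and Wang [4], called it the PRW p-value, and compared it with those obtained from the inequalities of Hoeffding [5] and Bentkus [6]. He observed that it is most useful when the empirical risk is well below the target, and proposed to exploit this in algorithms that control the familywise error rate (FWER) by testing promising hypotheses first. There, the promising hypotheses are identified by prior knowledge. We ask what happens when they are identified by their empirical risk.

In parametric models the answer is known. A p-value that is retained because it is at most $\tau$ can often be divided by $\tau$, and it is then valid given selection [7, 8, 9]. For one-sided composite nulls this rests on monotone likelihood ratios, which a distribution-free model does not have. The nonparametric selective methods of Zrnic and Fithian [10] give unconditional guarantees, as do the recent mean tests of Vlassis and Thomas [11] and Zhu and Duchi [12].

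Conditional validity requires a bound on a *ratio* of two tail probabilities. An upper bound on each tail does not provide one. Devroye and Lugosi [13] and Keller and Klein [14] proved local tail bounds of Gaussian order, up to constants, for functions of discrete variables. For general summands in $[0,1]$, the closest result we know is that of Arratia and Baxendale [15], whose bound on the ratio decays at a Poisson rate. We determine the exact worst case.

Our proof uses the leave-one-out multiplier method of Zhu and Duchi [12], together with one of their multipliers. The new ingredients are a rescaling of that multiplier which compares two tails, and the inequalities that make the comparison exact (Lemmas 2.2–2.4).

We use the setting of [1]. The losses $L_1,\dots,L_n$ are i.i.d. with values in $[0,1]$, their mean is $R$, and $\hat R=\frac1n\sum_i L_i$. Given $\alpha\in(0,1)$, the problem is
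$$H_0:R>\alpha\quad\text{vs.}\quad H_1:R\le\alpha. \tag{1}$$
The test is carried out only on the event $\{n\hat R<l\}$, which we call the *screen*. A statistic $\pi$ is *valid given the screen* if
$$\mathbb P(\pi\le\delta\mid n\hat R<l)\le\delta\qquad\text{for all }\delta\in(0,1)$$
under every law in $H_0$. Throughout, conditioning events are assumed to have positive probability.

The rescaled PRW p-value does not have this property. For example, with $n=100$ and $\alpha=0.1$, a nominal conditional level of $0.017$ can have true level $0.038$ (see the Appendix).

## 2 Main results

Write $I_x(\cdot,\cdot)$ for the regularized incomplete beta function. For $p,\alpha\in(0,1)$ put
$$G(s)=I_p(s,n+1-s)\quad(0<s<n+1),\qquad F(s)=I_{1-\alpha}(n-s,s+1)\quad(-1<s<n),$$
and $F(n)=1$. Both functions are continuous, $G$ is strictly decreasing, and $F$ is strictly increasing. At integers, $G(j)=\mathbb P\{Bin(n,p)\ge j\}$ and $F(j)=\mathbb P\{Bin(n,\alpha)\le j\}$.

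**Theorem 2.1.** *Let $X_1,\dots,X_n$ take values in $[0,1]$ and satisfy*
$$\mathbb E[X_i\mid X_j,\ j\ne i]\le p\qquad(i=1,\dots,n), \tag{2}$$
*as independent variables with means at most $p$ do. Let $S=\sum_iX_i$. For all real $a\ge np+1$ and $b\in[a+1,n]$,*
$$\mathbb P(S\ge b)\le\frac{G(b)}{G(a+1)}\,\mathbb P(S>a).$$
*For integers $a$ and $b$, equality holds for i.i.d. Bernoulli$(p)$ variables.*

For problem (1) we need the other tail.

**Corollary 2.1.1 (Lower tail).** *If $R\ge\alpha$, then for all real $l\le n\alpha-1$ and $k\in[0,l-1]$,*
$$\mathbb P(n\hat R\le k)\le\frac{F(k)}{F(l-1)}\,\mathbb P(n\hat R<l).$$

**Proof:** Apply Theorem 2.1 with $X_i=1-L_i$, $p=1-\alpha$, $a=n-l$ and $b=n-k$. With this choice, $G(n-s)=F(s)$. $\square$

For integers $k<l$, iterating [15, Lemma 2.1] gives the same statement with $\prod_{j=k+1}^{l-1}j/(n\alpha)$ in place of $F(k)/F(l-1)$. If $k/n\to t_1$ and $l/n\to t_2$ with $0<t_1<t_2<\alpha$, that product is larger than our bound by the exponential factor
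$$\exp\Big\{n\int_{t_1}^{t_2}\log\frac{1-t}{1-\alpha}\,dt+o(n)\Big\}.$$

### 2.1 Outline

- We attach signed weights of total mass one to each sample $x$ with sum $s$. The key step, Lemma 2.4, shows that the weighted average of $1/G(s+1-x_i)$ is nonnegative.
- Two properties of $G$ (Lemma 2.2) reduce that step to an inequality for one integral. Lemma 2.3 proves this inequality by comparing $x$ first with a sample on two points $\{0,w\}$, and then with a sample on $\{0,1\}$.
- Lemma 2.4 gives a pointwise inequality whose expectation is Theorem 2.1. We then invert Corollary 2.1.1 to obtain the p-value.

We will use two standard recurrences for the incomplete beta function. For $0<s<n$,
$$f(s):=G(s)-G(s+1)=\frac{\Gamma(n+1)\,p^s(1-p)^{n-s}}{\Gamma(s+1)\Gamma(n+1-s)},\qquad I_p(s+1,n+1-s)=G(s+1)+pf(s). \tag{3}$$

**Lemma 2.2.** *Let $np+1\le s<n$, and put $h(x)=1/G(s+1-x)$ for $x\in[0,1]$.*

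1. *$G(s+1-w)\le G(s+1)+wf(s)$ for every $w\in[0,1]$.*
2. *The function $\phi(x)=(x-p)\dfrac{h(0)-h(x)}{x}$, extended continuously to $0$, is concave on $[0,1]$.*

The proof is in the Appendix.

Now fix $x\in[0,1]^n$ with sum $s>np$. Put $u_i=x_i-p$, $T=s-np$ and $\theta^*=1/\max_iu_i$, and define
$$M(\theta)=\prod_{j=1}^n(1-\theta u_j),\qquad J=\int_0^{\theta^*}M(\theta)\,d\theta,\qquad r_i=\int_0^{\theta^*}\prod_{j\ne i}(1-\theta u_j)\,d\theta>0.$$
Up to scaling, $r_i$ is the quantity $\mathsf J_i^-$ of [12]. We have $M(0)=1$ and $M(\theta^*)=0$, and also
$$\sum_iu_i\prod_{j\ne i}(1-\theta u_j)=-M',\qquad \sum_i\prod_{j\ne i}(1-\theta u_j)=nM-\theta M'.$$
Integrating these gives
$$\sum_iu_ir_i=1,\qquad\sum_ir_i=(n+1)J. \tag{4}$$
The first identity is equation (18) of [12]. Finally, put
$$A=\sum_ix_ir_i=1+(n+1)pJ,\qquad w=\frac1A\sum_ix_i^2r_i,\qquad v=w-p.$$
Then $v>0$, because $Av=\sum_ix_iu_ir_i=\sum_iu_i^2r_i+p$. Also $w\le\max_ix_i\le1$, so $\theta^*\le1/v$.

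**Lemma 2.3.** *If $np+1\le s<n$, then $Av\le w+G(s+1)/f(s)$.*

**Proof:** For $z\in(p,1]$ let
$$M_z(\theta)=\big(1-\theta(z-p)\big)^{s/z}(1+\theta p)^{n-s/z},\qquad J_z=\int_0^{1/(z-p)}M_z(\theta)\,d\theta.$$
Formally, these are $M$ and $J$ for a sample on $\{0,z\}$ with sum $s$.

*Step 1: $J\le J_w$.* For $\theta\in[0,\theta^*)$ define
$$\zeta(\theta)=\sum_i\frac{x_i(w-x_i)}{1-\theta u_i}.$$
By the choice of $w$, we have $\int_0^{\theta^*}\zeta M\,d\theta=0$. Summing the identity
$$\frac{\theta(u+p)(v-u)}{1-\theta u}=u+pv\theta-\frac{u(1-\theta v)(1+\theta p)}{1-\theta u}$$
over $u=u_1,\dots,u_n$ gives
$$\theta\zeta M=(T+npv\theta)M+(1-\theta v)(1+\theta p)M'. \tag{5}$$
Direct differentiation shows that the right side of (5) vanishes when $M$ is replaced by $M_w$. Hence $(\log(M/M_w))'$ has the sign of $\zeta$ on $(0,\theta^*)$. Moreover,
$$\frac{d}{d\theta}\big[(1-\theta v)\zeta(\theta)\big]=-\sum_i\frac{x_i(w-x_i)^2}{(1-\theta u_i)^2}\le0.$$
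So $M/M_w$ starts at $1$, is first nondecreasing, and is then nonincreasing.

Extend $M$ by zero beyond $\theta^*$, and let $D=M-M_w$ on $[0,1/v]$. By the above, there is a $\theta_0$ such that $D\ge0$ before $\theta_0$ and $D\le0$ after it.

The function $D$ is Lipschitz and vanishes at $1/v$. It is $O(\theta^2)$ at $0$, since $M'(0)=M_w'(0)=-T$. Dividing (5) by $\theta$ and integrating by parts, we get
$$0=\int_0^{1/v}\frac{(T+npv\theta)D+(1-\theta v)(1+\theta p)D'}{\theta}\,d\theta=\int_0^{1/v}D\,\omega\,d\theta,$$
where
$$\omega(\theta)=\frac1{\theta^2}+\frac T\theta+(n+1)pv$$
is positive and decreasing. If $\theta_0>0$, then $0=\int D\omega\ge\omega(\theta_0)\int D$. If $\theta_0=0$, then $D\le0$. In both cases $\int D\le0$, that is, $J\le J_w$.

*Step 2: $vJ_w\le(1-p)J_1$.* We have
$$(z-p)J_z=\int_0^1M_z\Big(\frac t{z-p}\Big)\,dt.$$
Fix $t\in(0,1)$ and write $q=p/z$. Since $s/z=nq+Tq/p$, the logarithm of the integrand is
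$$n\Big[q\log(1-t)+(1-q)\log\Big(1+\frac{tq}{1-q}\Big)\Big]+\frac{Tq}{p}\Big[\log(1-t)-\log\Big(1+\frac{tq}{1-q}\Big)\Big].$$
The first bracket is concave in $q\in[0,1)$, because $(y,y')\mapsto y\log(y'/y)$ is concave. Its derivative at $q=0$ is $\log(1-t)+t<0$, so it is decreasing. The second bracket is negative and decreasing in $q$, and $T>0$. The whole expression therefore decreases in $q$. Thus $(z-p)J_z$ increases in $z$, and the claim follows from $w\le1$.

*Step 3.* The substitution $y=p(1-\theta(1-p))$ and (3) give
$$(n+1)p(1-p)J_1=\frac{(n+1)\int_0^py^s(1-y)^{n-s}\,dy}{p^s(1-p)^{n-s}}=\frac{G(s+1)}{f(s)}+p.$$
By Steps 1 and 2,
$$Av=v+(n+1)pvJ\le v+p+\frac{G(s+1)}{f(s)}=w+\frac{G(s+1)}{f(s)}.\qquad\square$$

**Lemma 2.4.** *If $np+1\le s<n$, then*
$$\sum_{i=1}^n\frac{u_ir_i}{G(s+1-x_i)}\ge0.$$

**Proof:** Let $h$ and $\phi$ be as in Lemma 2.2. The numbers $x_ir_i/A$ are probabilities under which the $x_i$ have mean $w$. By (4), Lemma 2.2(2) and Jensen's inequality,
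$$\sum_iu_ir_ih(x_i)=h(0)-\sum_ix_ir_i\phi(x_i)\ge h(0)-A\phi(w).$$
By Lemma 2.2(1) and then Lemma 2.3,
$$A\phi(w)=h(0)\,\frac{Av}{w}\Big(1-\frac{G(s+1)}{G(s+1-w)}\Big)\le h(0)\,\frac{Av\,f(s)}{G(s+1)+wf(s)}\le h(0).\qquad\square$$

**Proof of Theorem 2.1:** Let $\delta=G(b)/G(a+1)$, and define
$$\chi(t)=\begin{cases}\delta,&t\le a,\\ G(b)/G(t+1),&a\le t\le b-1,\\ 1,&t\ge b-1.\end{cases}$$
For $y\in[0,1]^{n-1}$ with sum $t$, put $\lambda(y)=0$ if $t\le a$, and otherwise
$$\lambda(y)=(\chi(t)-\delta)\int_0^\infty\prod_j\big(1-\theta(y_j-p)\big)_+\,d\theta. \tag{6}$$
The integrand is at most $e^{-\theta(t-(n-1)p)}\le e^{-\theta}$, so $0\le\lambda\le1$.

Write $x_{-i}$ for $x$ with its $i$th coordinate removed. We claim that every $x\in[0,1]^n$ with sum $s$ satisfies
$$\mathbf 1\{s\ge b\}-\delta\,\mathbf 1\{s>a\}\le\sum_i(x_i-p)\lambda(x_{-i}). \tag{7}$$
By (2), each term $(X_i-p)\lambda(X_{-i})$ has nonpositive expectation. So (7) implies the inequality in the theorem.

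If $s\le a$, both sides of (7) vanish. Suppose that $s>a$. For $y=x_{-i}$, the integral in (6) is at least $r_i$. It equals $r_i$ when $u_i\le0$, because $\max_ju_j$ is then attained at another coordinate. With (4), this gives
$$\sum_iu_i\lambda(x_{-i})\ge\sum_iu_ir_i\big(\chi(s-x_i)-\delta\big)=\sum_iu_ir_i\,\chi(s-x_i)-\delta. \tag{8}$$

*Case 1: $s\ge b$.* Every $\chi(s-x_i)$ equals $1$, so the right side of (8) is $1-\delta$.

*Case 2: $a<s<b$.* For $z\in[0,1]$ we have
$$\chi(s-z)=\min\{1,\max\{\delta,G(b)h(z)\}\},\qquad h(z)=\frac1{G(s+1-z)}.$$
The function $h$ is decreasing, and $c\mapsto\min\{1,\max\{\delta,c\}\}/c$ is nonincreasing on $(0,\infty)$. Hence $\eta(z)=\chi(s-z)/h(z)$ is positive and nondecreasing, and so $u_i\eta(x_i)\ge u_i\eta(p)$ for each $i$. Lemma 2.4 now gives
$$\sum_iu_ir_i\,\chi(s-x_i)\ge\eta(p)\sum_iu_ir_ih(x_i)\ge0.$$
The right side of (8) is therefore at least $-\delta$. This proves (7).

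For i.i.d. Bernoulli$(p)$ variables and integer thresholds, $\mathbb P(S\ge b)=G(b)$ and $\mathbb P(S>a)=G(a+1)$, which gives equality. $\square$

We can now answer the question in the Introduction. Put $l^*=\min\{l,n\alpha-1\}$, and define the *screened p-value* by
$$\pi_l=\min\Big\{1,\frac{F(n\hat R)}{F(l^*-1)}\Big\}\quad\text{if }l^*\ge1,\qquad \pi_l=1\quad\text{otherwise}.$$
Unlike the PRW and Bentkus p-values, it has no prefactor and does not round $n\hat R$ up.

**Theorem 2.5.**

1. *For every $l$, the statistic $\pi_l$ is valid given the screen $\{n\hat R<l\}$. The same bound holds when $R=\alpha$.*
2. *Let $l$ be an integer with $1\le l\le n\alpha-1$. If $q:[0,1]\to[0,\infty)$ is nondecreasing and $q(\hat R)$ is valid given the screen, then*
$$q(k/n)\ge\frac{F(k)}{F(l-1)}\qquad(k=0,\dots,l-1).$$
*In particular, if $q(\hat R)$ depends only on $\lceil n\hat R\rceil$, then $q(\hat R)\ge\pi_l$ on every sample that passes the screen.*

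**Proof:** For part 1, let $\delta\in(0,1)$. The event $\{\pi_l\le\delta\}$ is empty if $l^*<1$ or if $\delta F(l^*-1)<F(0)$. Otherwise there is a $k\in[0,l^*-1)$ with $F(k)=\delta F(l^*-1)$. Corollary 2.1.1 then gives
$$\mathbb P(\pi_l\le\delta)=\mathbb P(n\hat R\le k)\le\delta\,\mathbb P(n\hat R<l^*)\le\delta\,\mathbb P(n\hat R<l). \tag{9}$$

For part 2, take Bernoulli$(R)$ losses with $\alpha<R<1$. Validity and monotonicity give
$$q(k/n)\ge\mathbb P\big(q(\hat R)\le q(k/n)\mid n\hat R<l\big)\ge\frac{\mathbb P\{Bin(n,R)\le k\}}{\mathbb P\{Bin(n,R)\le l-1\}}.$$
Let $R\downarrow\alpha$. The last assertion follows because $F$ is increasing and $q((l-1)/n)\ge1$. $\square$

We do not claim optimality for screens with $l>n\alpha-1$, or among p-values that use more of the sample than $\hat R$. When $n\alpha$ is an integer, the PRW p-value can be below $1$ only on $\{n\hat R<n\alpha-1\}$. This is the widest screen covered by part 2.

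## 3 A comment on FWER control and on winners

Theorem 2.5 gives distribution-free versions of the conditionalized procedures of [7, 8], and of conditional inference on a winner [9, 16]. Consider $m$ predictors with risks $R_j$ and empirical risks $\hat R_j$, each evaluated on $n$ observations. Write $\pi_{l,j}(\alpha)$ for the screened p-value of the $j$th predictor.

**Corollary 3.1.** *Suppose that the $m$ calibration sets are independent, and let $\delta\in(0,1)$.*

1. *Let $\mathcal S=\{j:n\hat R_j<l\}$. Apply the Bonferroni, Holm, fixed sequence or fallback procedure at level $\delta$ to $(\pi_{l,j}(\alpha))_{j\in\mathcal S}$, with any prespecified order and weights allowed to depend on $\mathcal S$. Then the FWER is at most $\delta$ conditionally on $\mathcal S$.*
2. *Let $l_j=\min_{i\ne j}n\hat R_i$ and $U_j=\sup\{\alpha\in(0,1):\pi_{l_j,j}(\alpha)>\delta\}$. Then*
$$\mathbb P\big(R_j\le U_j\ \big|\ \hat R_j<\hat R_i\text{ for all }i\ne j\big)\ge1-\delta.$$

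**Proof:** Given $\mathcal S$, the sample of each survivor has its original law conditioned on its own screen. The null p-values are therefore conditionally valid, which proves part 1.

For part 2, condition on the other samples. Winning is then the screen $\{n\hat R_j<l_j\}$. A predictor with $R_j=1$ cannot win, and the claim is trivial if $R_j=0$. Otherwise $R_j>U_j$ implies $\pi_{l_j,j}(R_j)\le\delta$, and Theorem 2.5(1) applies with $\alpha=R_j$. $\square$

In part 1, only the survivors count toward the multiplicity correction. Take $n=100$, $\alpha=0.1$, $l=9$ and $m=1000$, and suppose that five predictors survive. A survivor with $\hat R_j=0.02$ has Bonferroni-adjusted p-value $5F(2)/F(8)\approx0.030$. Without screening, Bernoulli losses show that every valid nondecreasing function of $\hat R_j$ is at least $F(2)$ there, and $1000F(2)>1$.

Corollary 3.1 does not cover a calibration set shared by all predictors. In that case, summing (9) over the true nulls still gives a guarantee under any dependence. If we reject whenever $\pi_{l,j}\le\delta$, the expected number of false rejections is at most $\delta$ times the expected number of true nulls that survive.

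## Appendix

Below, $\Gamma_c$ denotes a gamma variable with shape $c$ and unit scale, and $E,E_0,E_1$ denote unit exponential variables. Such variables are independent unless stated otherwise.

### Proof of Lemma 2.2(1)

Put $t=1-w$. We may assume $0<t<1$, and we must show that $G(s+t)\le(1-t)G(s)+tG(s+1)$. Let
$$Z=(1-p)\Gamma_s-p\Gamma_{n-s},\qquad \kappa(x)=\mathbb P\big(Z+(x-p)E\le0\big).$$
Since $G(c)=\mathbb P((1-p)\Gamma_c\le p\Gamma_{n+1-c})$, we have $\kappa(0)=G(s)$ and $\kappa(1)=G(s+1)$.

The variable $(1-p)\Gamma_t-p\Gamma_{1-t}$ has the law of $(\beta-p)E$, where $\beta\sim\mathrm{Beta}(t,1-t)$ is independent of $E$. Thus $G(s+t)=\mathbb E\kappa(\beta)$, and $\mathbb E\beta=t$. It suffices to prove that
$$\kappa(x)\le(1-x)\kappa(0)+x\kappa(1)\qquad(0\le x\le1). \tag{10}$$

Let $\rho$ be the density of
$$Z'=Z-pE_0+(1-p)E_1\overset d=(1-p)\Gamma_{s+1}-p\Gamma_{n+1-s}.$$
Both shapes exceed $1$, so $\rho$ is log-concave. Its Fourier transform is $O(|\xi|^{-n-2})$, so $\rho'$ is bounded and continuous. Let $H_x$ be the distribution function of $Z'+(x-p)E$.

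If $W+cE$ has distribution function $H$, with $W$ independent of $E$, then $W$ has distribution function $(1+c\partial)H$, where $\partial$ denotes differentiation. This follows by comparing characteristic functions. Removing two of the three exponential terms from $Z'+(x-p)E$ gives
$$\begin{aligned}\kappa(0)&=(1+(x-p)\partial)(1+(1-p)\partial)H_x(0),\\ \kappa(1)&=(1+(x-p)\partial)(1-p\partial)H_x(0),\\ \kappa(x)&=(1-p\partial)(1+(1-p)\partial)H_x(0).\end{aligned}$$
Expanding, we find
$$(1-x)\kappa(0)+x\kappa(1)-\kappa(x)=x(1-x)\,e(x),\qquad e(x):=H_x''(0)=\mathbb E\rho'\big((p-x)E\big).$$
It remains to show that $e\ge0$.

The number $e(0)$ is the derivative at $0$ of the density of $(1-p)\Gamma_{s+1}-p\Gamma_{n+2-s}$. It is a positive multiple of
$$\int_0^\infty\Big(\frac sy-\frac1{1-p}\Big)y^{n+1}\exp\Big(-\frac{y}{p(1-p)}\Big)\,dy,$$
and hence of $s-(n+1)p>0$. So $\rho'$ is positive somewhere on $(0,\infty)$. By log-concavity, there is a $z_0>0$ such that $\rho'\ge0$ on $(-\infty,z_0]$ and $\rho'\le0$ on $[z_0,\infty)$.

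For $x\ge p$ this gives $e(x)\ge0$ at once. For $0<x<p$, put $c=\frac1{p-x}-\frac1p>0$. Then
$$(p-x)\,e(x)=\int_0^\infty\rho'(z)\exp(-z/p-cz)\,dz\ge\exp(-cz_0)\,p\,e(0)>0.$$
This proves (10). $\square$

### Proof of Lemma 2.2(2)

Let $\Psi=1/G$ and $\ell=(\log\Psi)'$. We first show that
$$\Psi''>0\quad\text{and}\quad\Psi'''\ge-\Psi''\qquad\text{on }[np+1,n+1). \tag{11}$$

Fix $t$ in this interval. Let $Y$ have the log-concave density $d(y)\propto e^{ty}(1+e^y)^{-n-1}$. Put $y_p=\log\frac p{1-p}$, so that $G(t)=\mathbb P(Y\le y_p)$, and let $\tilde Y$ be $Y$ conditioned on $\{Y\le y_p\}$. Both laws form exponential families in $t$. Therefore
$$\ell=\mathbb EY-\mathbb E\tilde Y,\qquad\ell'=\operatorname{Var}Y-\operatorname{Var}\tilde Y,\qquad\ell''=\mu_3(Y)-\mu_3(\tilde Y),$$
where $\mu_3$ is the third central moment. With $\psi$ the digamma function,
$$\mathbb EY=\psi(t)-\psi(n+1-t),\qquad \mu_3(Y)=\psi''(t)-\psi''(n+1-t).$$

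*A bound on $\ell$.* The variable $V=y_p-\tilde Y$ has density
$$\nu(z)\propto e^{-tz}(1+e^{y_p-z})^{-n-1}\qquad(z\ge0).$$
The second factor is increasing, so $\mathbb EV\ge1/t$. Using $\log z-1/z\le\psi(z)\le\log z$, and then $p\le(t-1)/n$, we obtain
$$\ell\ge\log\frac{t(1-p)}{(n+1-t)p}\ge\log\frac t{t-1}\ge\frac1{t-1/2}.$$

*A bound on $\ell'$.* We have $\ell'\ge0$, by the known fact that truncating a log-concave law reduces its variance. Here is a short proof. Let $Q$ be the quantile function of $Y$. The function $d\circ Q$ is nonnegative and concave, so $d(Q(cu))\ge c\,d(Q(u))$ for $c=G(t)$. Hence the quantile function $u\mapsto Q(cu)$ of $\tilde Y$ has derivative at most $Q'(u)$. Now use $\operatorname{Var}Y=\frac12\iint(Q(u)-Q(u'))^2\,du\,du'$.

*A bound on $\ell''$.* Since $t\ge(n+1)p$, the density $\nu$ is nonincreasing on $[0,\infty)$. Put $\mu=\mathbb EV$ and $\Delta(z)=\nu(\mu+z)-\nu(\mu-z)$, with $\nu=0$ on the negative axis. Then $\Delta\le0$ on $(0,\mu)$, $\Delta\ge0$ on $(\mu,\infty)$, and $\int_0^\infty z\Delta(z)\,dz=0$. Consequently
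$$-\mu_3(\tilde Y)=\mu_3(V)=\int_0^\infty z(z^2-\mu^2)\Delta(z)\,dz\ge0.$$
Since $\psi''<0$ and $z^{-3}$ is convex,
$$\ell''\ge\psi''(t)=-2\sum_{j\ge0}(t+j)^{-3}\ge-(t-1/2)^{-2}\ge-\ell^2.$$

We have $\Psi''=(\ell^2+\ell')\Psi$ and $\Psi'''=(\ell^3+3\ell\ell'+\ell'')\Psi$, so the three bounds give (11).

Since $h(x)=\Psi(s+1-x)$, it follows that $h''>0$ and $h'''\le h''$ on $[0,1]$. Thus, for $z,x\in[0,1]$,
$$h''(zx)\ge e^{-(1-z)x}h''(x)\ge\big(1-(1-z)x\big)h''(x).$$
Write $\phi(x)=h(0)-h(x)+p\int_0^1h'(zx)\,dz$. Differentiating twice and integrating by parts, we get, for $x>0$,
$$\phi''(x)=-h''(x)+\frac px\Big[h''(x)-2\int_0^1z\,h''(zx)\,dz\Big]\le-\Big(1-\frac p3\Big)h''(x)<0.\qquad\square$$

### Two hypotheses of Theorem 2.1 that cannot be dropped

*The conditioning must be strict.* Take $p=1/n$, $a=2$ and $b=3$. Let the $X_i$ be i.i.d., equal to $3/4$ with probability $4/(3n)$ and to $0$ otherwise. Write $N_c$ for a Poisson variable with mean $c$. As $n\to\infty$,
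$$\mathbb P(S\ge3\mid S\ge2)\to\frac{\mathbb P(N_{4/3}\ge4)}{\mathbb P(N_{4/3}\ge3)}\approx0.3087.$$
For $B\sim Bin(n,p)$, the corresponding limit is smaller:
$$\mathbb P(B\ge3\mid B\ge2)\to\frac{\mathbb P(N_1\ge3)}{\mathbb P(N_1\ge2)}\approx0.3039.$$
By (9), the statistic $\pi_l$ is still valid given $\{n\hat R\le l\}$. Its denominator, however, cannot in general be raised to $F(l)$.

*Condition (2) cannot be weakened to conditioning on the past.* Take $n=10$ and $p=1/2$, and let $X_1,\dots,X_7$ be independent fair bits. Set $X_8=X_9=X_{10}=1/2$ if all seven bits equal $1$, and set them to $0$ otherwise. Every conditional mean given the past is at most $p$. Yet $\mathbb P(S\ge8\mid S>6)=1$, while $G(8)/G(7)=7/22$.

This sum is dominated by the binomial in the increasing convex order. So the comparison behind the inequalities of [4, 5, 6] cannot by itself yield Theorem 2.1.

### The rescaled PRW p-value is not valid

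Put $c_k=\alpha(n-k)/(n\alpha-k)$, which is strictly increasing for $0\le k<n\alpha$. When $n\hat R<\lceil n\alpha\rceil-1$, the PRW p-value is $p_{PRW}=c_kF(k)$ with $k=\lceil n\hat R\rceil$. Otherwise it is at least $1$.

Take integers $0\le k<j\le\lceil n\alpha\rceil-2$ such that $\tau=c_jF(j)<1$, and put $\delta=c_kF(k)/\tau$. For Bernoulli$(R)$ losses, the event $\{p_{PRW}\le\tau\}$ is the screen with $l=j+1$. As $R\downarrow\alpha$,
$$\mathbb P\big(p_{PRW}/\tau\le\delta\mid p_{PRW}\le\tau\big)\to\frac{F(k)}{F(j)}=\frac{c_j}{c_k}\,\delta>\delta.$$
The prefactor that makes the PRW p-value conservative before screening thus makes it anticonservative after rescaling.

| $\hat R$ | Rescaled PRW (invalid) | Screened p-value $\pi_8$ | Arratia–Baxendale |
|---:|---:|---:|---:|
| 0.00 | 0.00004 | 0.00013 | 0.00050 |
| 0.01 | 0.00055 | 0.00156 | 0.00504 |
| 0.02 | 0.00373 | 0.00944 | 0.02520 |
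| 0.03 | 0.01700 | 0.03803 | 0.08400 |
| 0.04 | 0.05939 | 0.11507 | 0.21000 |
| 0.05 | 0.17126 | 0.27943 | 0.42000 |
| 0.06 | 0.43102 | 0.56858 | 0.70000 |

**Table 1.** Comparison for $n=100$, $\alpha=0.1$ and the screen $\hat R<0.08$. The PRW p-value is divided by $\tau=c_7F(7)\approx0.6388$. The column for $\pi_8$ is the exact supremum over $H_0$ of the conditional probability of an empirical risk at most the listed value.
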